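# OPTIMAL ADAPTIVE SECOND-ORDER STOCHASTIC OPTIMIZATION OF FINITE SUMS UNDER THE POLYAK-ŁOJASIEWICZ CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to absolute constants, the randomized second-order oracle complexity of minimizing an average of $n$ possibly non-convex functions under the Polyak-Łojasiewicz (PŁ) condition. The component Hessians may have any concave modulus of continuity, the dimension is unrestricted, and the target gap $\varepsilon$ is below a small fixed fraction of the initial gap $\Delta$. The answer is $n$ times one plus an explicit integral. For $\rho$-Lipschitz Hessians and PŁ constant $\mu$, it is $n+n^{3/4}\rho^{1/2}\Delta^{1/4}\mu^{-3/4}$ plus a term doubly logarithmic in $1/\varepsilon$. A stochastic Newton method with exact trust-region steps, which doubles or halves its learning rate after each epoch, attains the optimal complexity for every modulus without knowing it. If $\mu$ and $\Delta$ are also unknown, it pays a logarithmic number of extra epochs, independent of $\varepsilon$. The lower bound holds even if the oracle returns derivatives of all orders.

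## 1 INTRODUCTION

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is twice continuously differentiable and possibly non-convex. Stochastic methods for (1) commonly take the form

$$x_{k+1}=x_k-\eta_kB_k^{-1}v_k,\tag{2}$$

where $v_k$ estimates $\nabla F(x_k)$ and $\eta_k$ is a learning rate. The choice $B_k=\mathrm I$ gives first-order stochastic optimization (FSO). Building $B_k$ from curvature information gives second-order stochastic optimization (SSO).

The paper *Adaptive Second-Order Stochastic Optimization* (Anonymous), cited below as ASSO, identifies two gaps in the theory of SSO: the choice of learning rate, and the behavior of these methods under the PŁ condition. For $L$-smooth problems with $\kappa=L/\mu$ and constant batch sizes, it states a PŁ complexity of $O((n+\kappa)\log(1/\varepsilon))$, which would improve on all known FSO methods.

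This work addresses the question behind that statement. *How much can second-order information save on a PŁ finite sum, and can an adaptive learning rate obtain the whole saving?*

### 1.1 RELATED WORK

**FSO Methods under the PŁ Condition.** PAGE (Li et al., 2021) needs $O((n+\sqrt n\kappa)\log(\Delta/\varepsilon))$ gradients. First-order lower bounds were proved by Yue et al. (2023) for one function, by Bai et al. (2024) under mean-square smoothness, and by Peng et al. (2026) under individual smoothness.

**SSO Methods under the PŁ Condition.** For one function with a Lipschitz Hessian, cubic regularization reaches a superlinear phase after $O(1+\rho^{1/2}\Delta^{1/4}\mu^{-3/4})$ iterations (Nesterov & Polyak, 2006). Masiha et al. (2022) studied a stochastic version. Chayti et al. (2024) treated gradient-dominated finite sums, including the estimator of Zhou et al. (2018), whose cost scales as $n^{4/5}$. For non-convex stationary points, Shen et al. (2019) obtained the factor $n^{3/4}$, up to logarithms and with known constants. We use their gradient estimator.

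**Lower Bounds for SSO Methods.** Arjevani & Shamir (2017) studied a restricted class of second-order methods on convex finite sums. Near-optimal bounds for convex problems are due to Tsedenov & Kovalev (2026) and Zhang et al. (2026). For non-convex stationary points with individually Lipschitz Hessians, Emmenegger et al. (2022) proved a lower bound with the factor $n^{1/4}$. We know of no matching second-order lower bound for PŁ finite sums. Our construction uses three existing principles: gated chains (Carmon et al., 2020), shrinking scales (Yue et al., 2023), and spreading the information about each stage over all components (Peng et al., 2026).

**Adaptive Rules for Second-Order Methods.** Grapiglia & Nesterov (2017) adapted deterministic Newton methods to Hölder Hessians. Fang et al. (2026) combined variance reduction with adaptive trust regions. A radius proportional to the gradient norm appears in Fan & Yuan (2001). Our counting of successful and unsuccessful epochs follows the approach of Cartis & Scheinberg (2018).

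### 1.2 MAIN CONTRIBUTIONS

The results concern oracle complexity in unrestricted dimension, with $\varepsilon$ below a small absolute multiple of $\Delta$.

(1) We give a stochastic Newton method with an adaptive learning rate, SN-ALR. It uses $O(nN)$ queries, with $N$ defined in (5), without knowing the Hessian modulus. Without $\mu$ and $\Delta$, it pays only an additive logarithmic number of epochs (Theorem 1).

(2) We prove that every randomized algorithm needs $\Omega(nN)$ queries, for every $n$ and every modulus (Theorem 3). One formula covers the sublinear, linear and superlinear phases. For sufficiently large $n$, the same bound holds when $F$ is strongly convex (Theorem 2).

(3) We locate the accuracy at which Hessians start to help. Suppose that the components have $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians, and that $\kappa$ exceeds both $\sqrt n$ and an absolute constant. Then no method improves on PAGE by more than a constant factor in the worst case while $\varepsilon\ge L^4/(n\mu\rho^2)$. From that gap on, any further accuracy costs $O(\sqrt n\kappa)$ queries plus doubly logarithmically many passes (Corollaries 1 and 2).

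## 2 PRELIMINARIES

### 2.1 BASIC NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm and its operator norms, $[n]=\{1,\dots,n\}$, $F_*=\inf F$, and $\log^+t=\max\{0,\log t\}$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. For $\delta>0$, let

$$u_\delta=\sqrt{2\delta/\mu}.$$

### 2.2 ASSUMPTIONS

**Assumption 1 (PŁ Condition).** *We have $F(0)-F_*\le\Delta$ and, for all $x$,*

$$\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F_*).\tag{3}$$

Every $\mu$-strongly convex (SC) function satisfies (3).

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. Every positive concave function is a modulus.

**Assumption 2 (Hessian Modulus).** *For all $i\in[n]$ and $x\ne y$,*

$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\omega(\|x-y\|).$$

Lipschitz Hessians give $\omega(t)=\rho t$, and Hölder Hessians give $\omega(t)=\rho t^\nu$. Components with $L$-Lipschitz gradients satisfy the assumption with $\omega\equiv2L$.

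### 2.3 ORACLE COMPLEXITY

A query $(i,x)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$. An algorithm chooses its queries and output as measurable functions of a random seed and the earlier answers. The *complexity* of a class is the smallest query budget with which some algorithm finds a point of gap at most $\varepsilon$ with probability at least $1/2$, on every instance of the class in every dimension.

For $u>0$, let $q(u)$ be the unique positive solution of

$$q\,\omega(qu)=\mu\sqrt n.\tag{4}$$

Define

$$\mathcal I(a,b)=\int_a^b\frac{du}{u\log(1+q(u))},\qquad N=1+\mathcal I(u_\varepsilon,u_\Delta).\tag{5}$$

These quantities have a simple meaning. At gap $\mu u^2/2$, the gradient has norm at least $\mu u$. With $O(n)$ queries, one can track the gradient along a path of length $r$ with error $O(r\omega(r)/\sqrt n)$. Signal and error balance at $r=uq(u)$, and $N$ counts the paths needed to reach gap $\varepsilon$.

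## 3 STOCHASTIC NEWTON ALGORITHM WITH AN ADAPTIVE LEARNING RATE

Subsection 3.1 describes SN-ALR, and subsection 3.2 gives its guarantee.

### 3.1 SN-ALR

---

**Algorithm 1** SN-ALR

**Require:** learning rate $\eta_0>0$ and scale $\gamma_0$ (default: $\gamma_0=\|\nabla F(0)\|$).

**Initialize:** $\tilde x^0=0$, $B=\lceil\sqrt n\rceil$, $m=4B$.

**For** $s=0,1,\dots$, as long as $\gamma_s>0$:

1. Set $r=\eta_s\gamma_s$, $h=r/m$, $x_0=\tilde x^s$, $v_0=\nabla F(x_0)$ and $H=\nabla^2F(x_0)$.
2. For $k=0,\dots,m-1$, draw a batch $\mathcal S$ of $B$ independent uniform indices and set
$$p_k\in\arg\min_{\|p\|\le h}Q_k(p),\qquad Q_k(p)=\langle v_k,p\rangle+\tfrac12\langle Hp,p\rangle,$$
$$x_{k+1}=x_k+p_k,\qquad \hat v_{k+1}=v_k+Hp_k,$$
$$v_{k+1}=\hat v_{k+1}+\frac1B\sum_{i\in\mathcal S}\big[\nabla f_i(x_{k+1})-\nabla f_i(x_k)-\nabla^2f_i(x_0)p_k\big].$$
3. Let $\hat x=x_{\hat k}$, where $\hat k\in[m]$ minimizes $\|\hat v_k\|$. Compute $g=\|\nabla F(\hat x)\|$.
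4. If $F(x_m)\le F(x_0)-rg/4$, the epoch *passes* and $\eta_{s+1}=2\eta_s$. Otherwise it *fails* and $\eta_{s+1}=\eta_s/2$.
5. Set $\gamma_{s+1}=\min\{\gamma_s,g\}$. Let $\tilde x^{s+1}$ minimize $F$ over $\{x_0,\hat x,x_m\}$.

---

**Remark 1.**

(1) An epoch makes at most $3n+3mB\le51n$ queries. The matrix $H$ is fixed during the epoch, so one eigendecomposition serves all its subproblems. We assume that these are solved exactly.

(2) Each inner step solves $(H+\xi_k\mathrm I)p_k=-v_k$ for some $\xi_k\ge0$, so it is a regularized Newton step. The learning rate sets the total distance that the epoch may travel.

(3) If $\gamma_s=0$, the method has found a minimizer, and later snapshots are defined to equal $\tilde x^s$.

### 3.2 CONVERGENCE ANALYSIS FOR SN-ALR

The following theorem covers the PŁ case, and hence also the SC case.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le\Delta/4$. Suppose that $\gamma_0\ge\sqrt{2\mu(F(0)-F_*)}$, as holds for the default choice. There is an absolute constant $C$ such that, for every integer*

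$$S\ge C\left(N+|\log(\mu\eta_0)|+\log^+\frac{\gamma_0}{\sqrt{2\mu\Delta}}\right),\tag{6}$$

*SN-ALR satisfies $F(\tilde x^S)-F_*\le\varepsilon$ with probability at least $1-e^{-S/32}$.*

*Proof.* See Appendix A. □

With $\eta_0=1/\mu$ and $\gamma_0=\sqrt{2\mu\Delta}$, the cost is $O(nN)$ and neither input depends on $\omega$. With an arbitrary $\eta_0$ and the default $\gamma_0$, the iteration uses no problem constant. The last two terms in (6) do not depend on $\varepsilon$, and no term depends on the dimension.

## 4 LOWER BOUNDS FOR SECOND-ORDER STOCHASTIC OPTIMIZATION

Subsection 4.1 constructs the hard instances, and subsection 4.2 gives the resulting complexities.

### 4.1 THE HARD INSTANCES

The variable is split into blocks, each with a hidden center. A component displays a $1/n$ share of a center's coordinates, and only at points near the preceding center.

**Constants.** Fix a smooth nonincreasing $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $\chi(y)=\theta(\|y\|^2)$ and $\varphi(y)=\chi(y)y$. Then $\|\varphi\|\le2$, and the first three derivatives of $\chi$ and $\varphi$ have dimension-free bounds. Choose an absolute $A\ge2$ with $\|\nabla\varphi\|\le A/2$, and set

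$$C_1=8+128(A+1)^2,\qquad c_0=\frac1{4C_1^2}.$$

One more absolute constant, $C_0\ge1$, is fixed in Appendix B.1. **Throughout this section, $0<\varepsilon\le c_0\Delta$.**

**Scales.** Let $a_1=u_\Delta/C_1$, so that $u_\varepsilon\le a_1/2$. Define

$$\tau_j=C_0a_{j+1}q(a_{j+1})\quad(j\ge0),\qquad a_{j+1}+\tau_j=a_j,\quad\lambda_j=\frac{a_j}{\tau_j}\quad(j\ge1).\tag{7}$$

The map $u\mapsto uq(u)$ is an increasing bijection of $(0,\infty)$ by Lemma 3, so (7) determines both sequences. They decrease to zero, and

$$\lambda_j\ge1,\qquad\sum_{l\ge j}\tau_l=a_j.\tag{8}$$

Let $J_\varepsilon$ be the last index with $a_j\ge u_\varepsilon$. Choose $J\ge J_\varepsilon$ with $a_{J+1}\le a_{J_\varepsilon}/2$.

**Components.** Let $D$ be a multiple of $n$ with $nJ^2e^{-D/8}\le1/4$. Split the coordinates of $\mathbb R^D$ into $n$ equal groups, with coordinate projections $P_1,\dots,P_n$. Choose centers $z_j\in\{\pm\tau_j/\sqrt D\}^D$ for $j\in[J]$. For $y=(y_1,\dots,y_J)\in(\mathbb R^D)^J$, define

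$$\Gamma_1=1,\qquad\Gamma_{j+1}=\chi\!\left(\frac{8(y_j-z_j)}{\tau_j}\right),\qquad\chi_j=\chi\!\left(\frac{y_j}{A\tau_{j-1}}\right).$$

The components are $f_i=C_1\mu\bar f_i$, where

$$\bar f_i(y)=\sum_{j=1}^J\lambda_j\left[\frac{\|y_j\|^2+\tau_j^2}{2}-\Gamma_j\chi_j\langle nP_iz_j,y_j\rangle+2A\tau_{j-1}\tau_j(1-\Gamma_j)\right].\tag{9}$$

The average $\bar F$ of the $\bar f_i$ is given by (9) with $z_j$ in place of $nP_iz_j$.

### 4.2 COMPLEXITY ANALYSIS

Two lemmas, proved in Appendices B.1 and B.2, describe these instances.

**Lemma 1.** *For every choice of centers, the following hold.*

*(a) Assumption 1 holds, $F_*=0$, and $F(y)\ge\frac{C_1\mu}{4}\sum_j\lambda_j\|y_j-z_j\|^2$.*

*(b) Assumption 2 holds, $\|\nabla^2f_i\|\le C_1\mu+\sup\omega$, and $\nabla f_i-\nabla F$ is bounded.*

*(c) If $\omega(u_\Delta)\le\mu\sqrt n$, then $F$ is $\mu$-strongly convex.*

**Lemma 2.** *Let the signs of the centers be independent and uniform. Suppose that an algorithm makes fewer than $J_\varepsilon\lceil n/2\rceil$ queries, each returning derivatives of all orders. With probability at least $3/4$, its output satisfies $\|y_l-z_l\|>\tau_l/4$ for all $J_\varepsilon\le l\le J$.*

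#### 4.2.1 COMPLEXITY IN THE SC CASE

**Theorem 2.** *Let $\varepsilon\le c_0\Delta$ and $\omega(u_\Delta)\le\mu\sqrt n$. The class of problems satisfying Assumptions 1 and 2 with $\mu$-strongly convex $F$, and with components that need not be convex, has complexity $\Theta(nN)$.*

*Proof.* See Appendix B.3. □

#### 4.2.2 COMPLEXITY IN THE PŁ CASE

In the PŁ case, no relation between $n$, $\mu$ and $\omega$ is needed.

**Theorem 3.** *For every $n\ge1$, $\mu>0$, modulus $\omega$ and $0<\varepsilon\le c_0\Delta$, the class of problems satisfying Assumptions 1 and 2 has complexity*

$$\Theta\left(n+n\int_{\sqrt{2\varepsilon/\mu}}^{\sqrt{2\Delta/\mu}}\frac{du}{u\log(1+q(u))}\right).\tag{10}$$

*The lower bound holds for infinitely differentiable components, even if each query returns derivatives of all orders.*

*Proof.* See Appendix B.3. □

By (4), a finite sum is therefore $n$ times as hard as a single PŁ function with modulus $\omega/\sqrt n$. The next two corollaries, proved in Appendix B.4, evaluate (10).

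**Corollary 1.** *Let $\omega(t)=\rho t$, $\delta_*=n\mu^3/\rho^2$ and $\varepsilon\le c_0\Delta$. The complexity is*

$$\Theta\left(n+\frac{n^{3/4}\rho^{1/2}\Delta^{1/4}}{\mu^{3/4}}+n\log\frac{\log(2+\delta_*/\varepsilon)}{\log(2+\delta_*/\Delta)}\right).\tag{11}$$

For $n=1$, this shows that the exponent $1/4$ of Nesterov & Polyak (2006) cannot be improved.

**Corollary 2.** *Let $\kappa=L/\mu\ge2C_1$ and $\varepsilon\le c_0\Delta$. Under Assumption 1, the class with $L$-Lipschitz component gradients has complexity*

$$\Theta\left(n+\frac{n\log(\Delta/\varepsilon)}{\log(1+\sqrt n/\kappa)}\right).\tag{12}$$

*The same holds for the subclass with $\rho$-Lipschitz component Hessians, provided that $\varepsilon\ge L^4/(n\mu\rho^2)$.*

**Remark 2.**

(1) For $\kappa\ge\sqrt n$, (12) is $\Theta(\sqrt n\kappa\log(\Delta/\varepsilon))$, the cost of PAGE. The hard instances have bounded gradient variance by Lemma 1(b). Thus smoothness, the PŁ condition and bounded variance cannot give any method the $O((n+\kappa)\log(1/\varepsilon))$ bound stated in ASSO.

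(2) At $\Delta=L^4/(n\mu\rho^2)$, the middle term of (11) equals $\sqrt n\kappa$. Below this gap, the dependence on $\varepsilon$ becomes doubly logarithmic.

(3) Take $\mu=\epsilon_g^2/(2c_0\Delta)$. By (3), a point with $\|\nabla F\|\le\epsilon_g$ has gap at most $c_0\Delta$. Hence (11) gives the lower bound $\Omega(n+n^{3/4}\sqrt\rho\,\Delta\,\epsilon_g^{-3/2})$ for stationary points of non-convex finite sums. Its exponents of $n$ and $\epsilon_g$ match the upper bound of Shen et al. (2019).

## 5 CONCLUSION

For $\varepsilon\le c_0\Delta$, we determined the second-order oracle complexity of PŁ finite sums for every Hessian modulus. One learning-rate rule attains it, up to a logarithmic number of extra epochs when $\mu$ and $\Delta$ are unknown. The results count queries in unrestricted dimension, and SN-ALR evaluates all $n$ component Hessians in each epoch. We do not determine the best trade-off when Hessians cost more than gradients, or the SC complexity outside the range of Theorem 2.

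## REFERENCES

Anonymous. Adaptive second-order stochastic optimization. ICLR submission.

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak-Łojasiewicz condition. *ICML*, 2024.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

E. M. Chayti, N. Doikov, and M. Jaggi. Unified convergence theory of stochastic and variance-reduced cubic Newton methods. *TMLR*, 2024.

N. Emmenegger, R. Kyng, and A. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. *AISTATS*, 2022.

J. Fan and Y. Yuan. A new trust region algorithm with trust region radius converging to zero. *ICOTA*, 2001.

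Y. Fang, X. Zheng, and J. Lavaei. TRSVR: An adaptive stochastic trust-region method with variance reduction. arXiv:2601.14647, 2026.

G. Grapiglia and Y. Nesterov. Regularized Newton methods for minimizing functions with Hölder continuous Hessians. *SIAM J. Optim.*, 2017.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash, and P. Thiran. Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated functions. *NeurIPS*, 2022.

J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.

Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

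Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Z. Shen, P. Zhou, C. Fang, and A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.

A. Tsedenov and D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

X. Zhang, L. Chen, Z. Li, and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic variance-reduced cubic regularized Newton methods. *ICML*, 2018.

# A PROOFS FOR SN-ALR

We first prove three lemmas. Both appendices use Bernoulli's inequality in the form $\log(1+ct)\le c\log(1+t)$ for $c\ge1$ and $t\ge0$.

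**Lemma 3.** *The map $u\mapsto uq(u)$ is an increasing bijection of $(0,\infty)$. If $0<a\le b$ and $\Lambda=\log(b/a)$, then $q(b)\le q(a)\le q(b)\sqrt{b/a}$ and*

$$\frac{\Lambda}{\log(1+q(b))+\Lambda/2}\le\frac{\Lambda}{\log(1+q(a))}\le\mathcal I(a,b)\le\frac{\Lambda}{\log(1+q(b))}.\tag{13}$$

*Proof.* A modulus is continuous, so $t\mapsto t\omega(t)$ is an increasing bijection of $(0,\infty)$. The number $t=uq(u)$ solves $t\omega(t)=\mu\sqrt n\,u$, which proves the first claim. Consequently $q(u)=\mu\sqrt n/\omega(t)$ is nonincreasing in $u$, and $uq(u)^2=\mu\sqrt n\,t/\omega(t)$ is nondecreasing. This gives the bounds on $q(a)$, and (13) follows. □

Put $R(x)=\sqrt{2(F(x)-F_*)/\mu}$, so that (3) reads $\|\nabla F(x)\|\ge\mu R(x)$. The next lemma is the usual quadratic growth property (Karimi et al., 2016).

**Lemma 4.** *If $R(x)\le h$, then the closed ball of radius $h$ about $x$ contains a minimizer of $F$.*

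*Proof.* Otherwise $R>0$ on the ball, and there $\|\nabla R\|=\|\nabla F\|/(\mu R)\ge1$. For $0<\beta<1$, a minimizer of $R(x+p)+\beta\|p\|$ over $\|p\|\le h$ cannot be interior, because a move along $-\nabla R$ would lower the value. Hence the minimum of $R$ on the ball is at most $R(x)-\beta h$. Letting $\beta\to1$ gives a contradiction. □

**Lemma 5.** *Conditionally on the past, with probability at least $3/4$ an epoch satisfies at least one of the following:*

*(i) $g\le9r\omega(r)/\sqrt n$;*

*(ii) the epoch passes and $r<4R(x_0)$.*

*Proof.* Let $\zeta=h\omega(r)$. For $k<m$, the ball of radius $h$ about $x_k$ lies within distance $r$ of $x_0$. Therefore

$$\nabla f_i(x_{k+1})-\nabla f_i(x_k)-\nabla^2f_i(x_0)p_k=\int_0^1\big[\nabla^2f_i(x_k+tp_k)-\nabla^2f_i(x_0)\big]p_k\,dt$$

has norm at most $\zeta$. The errors $e_k=v_k-\nabla F(x_k)$ form a martingale with $e_0=0$ and $\mathbb E\|e_m\|^2\le m\zeta^2/B=4\zeta^2$. By Doob's maximal inequality, $\max_k\|e_k\|\le4\zeta$ with probability at least $3/4$.

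We work on this event. For $k<m$ and $\|p\|\le h$, Taylor's formula gives

$$|F(x_k+p)-F(x_k)-Q_k(p)|\le5\zeta h,\qquad\|\nabla F(x_{k+1})-\hat v_{k+1}\|\le5\zeta.\tag{14}$$

The trust-region optimality conditions (Moré & Sorensen, 1983) provide $\xi\ge0$ with $\hat v_{k+1}=-\xi p_k$, $H+\xi\mathrm I\succeq0$ and $\xi(h-\|p_k\|)=0$. Thus

$$Q_k(p_k)=-\xi\|p_k\|^2-\tfrac12\langle Hp_k,p_k\rangle\le-\tfrac\xi2\|p_k\|^2=-\tfrac h2\|\hat v_{k+1}\|.\tag{15}$$

If $g\le35\zeta$, then (i) holds because $m\ge4\sqrt n$.

Suppose that $g>35\zeta$. By (14) and the choice of $\hat k$, every $k\in[m]$ has $\|\hat v_k\|>30\zeta$, and hence $\|\nabla F(x_k)\|\le\frac76\|\hat v_k\|$. Combining (14) and (15),

$$F(x_k)-F(x_{k+1})\ge\tfrac h3\|\hat v_{k+1}\|>10\zeta h.\tag{16}$$

Summing gives $F(x_0)-F(x_m)\ge\frac r3\|\hat v_{\hat k}\|\ge\frac27rg$, so the epoch passes.

Next, $R(x_k)>h$ for all $k\le m-2$. Otherwise Lemma 4, (14) and the optimality of $p_k$ would give $F(x_{k+1})\le F_*+10\zeta h$, and (16) would give $F(x_{k+2})<F_*$.

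For $k\le m-3$, it follows from (16), (3) and $R(x_{k+1})>h$ that

$$R(x_k)^2\ge R(x_{k+1})^2+\tfrac47hR(x_{k+1})\ge\big(R(x_{k+1})+h/4\big)^2.$$

Hence $R(x_0)>h+(m-2)h/4>r/4$, which proves (ii). □

## A.1 PROOF OF THEOREM 1

Call an epoch *good* if (i) or (ii) of Lemma 5 holds, and *bad* otherwise. Epochs after termination count as good. Write

$$R_s=R(\tilde x^s),\qquad G_s=\gamma_s/\mu,\qquad K_s=\mu\eta_s,\qquad\ell=\log_2^+(G_0/u_\Delta).$$

Epoch $s$ has radius $r=K_sG_s$. The sequences $R_s$ and $G_s$ are nonincreasing. Since $R(\hat x)\le g/\mu$, induction gives $R_s\le G_s$. If epoch $s$ passes, then

$$R_s^2-R_{s+1}^2\ge\tfrac12K_sG_sG_{s+1}.\tag{17}$$

We work on the event $R_S>u_\varepsilon$ and show that it forces many bad epochs. Define

$$K_s^*=\min\{4,\ q(G_s)/72\},$$

which is nondecreasing in $s$. Call a good epoch *productive* if it passes with $K_s\ge K_s^*$, or fails with $K_s\le4K_s^*$.

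**Step 1: there are few productive epochs.** Write $q=q(G_s)$. If (i) holds and $K_s\le q$, then $\omega(r)\le\omega(qG_s)=\mu\sqrt n/q$, so

$$G_s/G_{s+1}\ge q/(9K_s).\tag{18}$$

A productive epoch falls into one of three cases.

*Case 1: it fails.* Then (i) holds and $K_s\le\min\{16,q/18\}$. By (18), the ratio $\sigma=G_s/G_{s+1}$ satisfies $\sigma\ge2$ and $q\le144\sigma\le72\sigma^2$.

*Case 2: it passes and $K_s<q/72$.* Then $K_s\ge K_s^*=4$, so $r\ge4R_s$ and (i) holds. By (18), $\sigma=G_s/G_{s+1}\ge8$. By (17) and $R_s\le G_s$, we also have $\sigma\ge K_s/2$. Hence $q\le9K_s\sigma\le18\sigma^2$.

In both cases $1+q\le73\sigma^2\le\sigma^9$. By (13),

$$G_{s+1}\le G_s/2,\qquad\mathcal I(G_{s+1},G_s)\ge1/10.\tag{19}$$

*Case 3: it passes and $K_s\ge q/72$.* By Lemma 3, $r\ge G_sq(G_s)/72\ge R_sq(R_s)/72$. Put $\sigma=R_s/R_{s+1}$. Dividing (17) by $R_sR_{s+1}$ and using $G_{s+1}\ge R_{s+1}$ gives

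$$2(\sigma-1)\ge\sigma-1/\sigma\ge q(R_s)/144.$$

Thus $\log(1+q(R_s))\le288\log\sigma$, and (13) gives

$$\mathcal I(R_{s+1},R_s)\ge1/289.\tag{20}$$

The intervals $[R_{s+1},R_s]$ have disjoint interiors and lie in $[u_\varepsilon,u_\Delta]$. So do the intervals $[G_{s+1},G_s]$ with $G_s\le u_\Delta$. At most $1+\ell$ epochs satisfy (19) with $G_s>u_\Delta$. The number $P$ of productive epochs therefore satisfies

$$P\le300N+\ell.\tag{21}$$

**Step 2: the other good epochs correct the learning rate.** Let $V_s=|\log_2(K_s/(2K_s^*))|$. Every epoch satisfies

$$V_{s+1}\le V_s+1+\log_2(K_{s+1}^*/K_s^*).$$

A good epoch that is not productive either doubles a value $K_s<K_s^*$ or halves a value $K_s>4K_s^*$. For such an epoch, the inequality holds with $-1$ in place of $+1$. Let $Z$ be the number of bad epochs among the first $S$. Summing and using $V_S\ge0$ gives

$$S\le W+2P+2Z,\qquad W=V_0+\log_2(4/K_0^*).\tag{22}$$

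Since $u_\varepsilon\le u_\Delta/2$, Lemma 3 gives

$$N\ge\mathcal I(u_\Delta/2,u_\Delta)\ge\frac{\log2}{\sqrt2\,q(u_\Delta)},\qquad\frac1{q(G_0)}\le\frac{2^{\ell/2}}{q(u_\Delta)}\le3N2^{\ell/2}.$$

Consequently $W\le|\log_2K_0|+3+2\log_2(4/K_0^*)=O(N+|\log K_0|+\ell)$.

**Step 3: there are few bad epochs.** For a large enough absolute $C$, condition (6) implies $S\ge4(W+600N+2\ell)$. By (21) and (22), the event $R_S>u_\varepsilon$ then forces $Z\ge3S/8$. Each epoch is bad with conditional probability at most $1/4$. The Azuma-Hoeffding inequality gives

$$\mathbb P(Z\ge3S/8)\le e^{-2S/64}=e^{-S/32}.\qquad\square$$

# B PROOFS FOR THE LOWER BOUNDS

## B.1 PROOF OF LEMMA 1

**(a)** Let $T_j$ be the $j$th summand of $\bar F$. Since $|\chi_j\langle z_j,y_j\rangle|\le2A\tau_{j-1}\tau_j$, the coefficient of $\Gamma_j$ in $T_j$ is nonpositive. Replacing $\Gamma_j$ by $1$ gives

$$T_j\ge\frac{\lambda_j}2\Big[\chi_j\|y_j-z_j\|^2+(1-\chi_j)(\|y_j\|^2+\tau_j^2)\Big]\ge\frac{\lambda_j}4\|y_j-z_j\|^2.$$

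Also $\bar F(z_1,\dots,z_J)=0$. This proves $F_*=0$ and the stated lower bound on $F$.

The gradient of $\bar F$ in block $l$ is

$$g_l=\lambda_l\left[y_l-\Gamma_l\nabla\varphi\!\left(\frac{y_l}{A\tau_{l-1}}\right)^{T}z_l\right]+b_l(y_l-z_l),$$

where the last term comes from differentiating $\Gamma_{l+1}$, and $b_J=0$. We have $b_l\ge0$, because $\theta'\le0$ and the coefficient of $\Gamma_{l+1}$ is nonpositive. Moreover, $b_l=0$ unless $\tau_l/8<\|y_l-z_l\|<\tau_l/4$. Using $\|\nabla\varphi\|\le A/2$ and $\tau_l\le\tau_{l-1}$, we obtain

$$\|y_l\|>A\tau_l\ \Longrightarrow\ \|g_l\|\ge\lambda_l\|y_l\|/2,\tag{23}$$

$$\|y_l\|\le A\tau_l\text{ and }\Gamma_l=1\ \Longrightarrow\ g_l=(\lambda_l+b_l)(y_l-z_l).\tag{24}$$

Let $j$ be the first index with $\|y_j-z_j\|>\tau_j/8$, or $j=J+1$ if there is none. Then $\Gamma_l=1$ for all $l\le j$. For $l<j$, (24) and $\lambda_l\ge1$ give

$$T_l=\tfrac{\lambda_l}2\|y_l-z_l\|^2\le\tfrac12\|g_l\|^2.$$

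If $j\le J$, then (23) or (24) gives $\|g_j\|\ge a_j/8$. For $l\ge j$, (23) implies $\lambda_l\|y_l\|^2\le A^2a_l\tau_l+4\|g_l\|^2$. Hence

$$T_l\le\lambda_l(\|y_l\|^2+\tau_l^2)+2Aa_l\tau_{l-1}(1-\Gamma_l)\le4\|g_l\|^2+(A^2+1)a_l\tau_l+2Aa_l\tau_{l-1}(1-\Gamma_l).$$

The last term vanishes for $l=j$. By (8) and $a_l\le a_j$,

$$\sum_{l\ge j}T_l\le4\sum_{l\ge j}\|g_l\|^2+(A+1)^2a_j^2.$$

In all cases, therefore,

$$\bar F\le\big(4+64(A+1)^2\big)\|\nabla\bar F\|^2=\tfrac{C_1}2\|\nabla\bar F\|^2.$$

This is (3) for $F=C_1\mu\bar F$. Finally, $\nabla\bar F(0)=(-\lambda_1z_1,0,\dots,0)$ has norm $a_1$, so (3) gives $F(0)\le C_1^2\mu a_1^2/2=\Delta$.

**(b)** Up to an additive constant, $\bar f_i=\sum_j\frac{\lambda_j}2\|y_j\|^2+\sum_jE_j$, where

$$E_j=-A\sqrt n\,a_j\tau_{j-1}\,\Gamma_j\left[\left\langle e,\varphi\!\left(\frac{y_j}{A\tau_{j-1}}\right)\right\rangle+\frac2{\sqrt n}\right]$$

and $e=\sqrt nP_iz_j/\tau_j$ is a unit vector. The gate $\Gamma_j$ and the bracket are bounded, and their derivatives of order $k\le3$ are $O(\tau_{j-1}^{-k})$. In particular $\nabla E_j$ is bounded, and hence so is $\nabla f_i-\nabla F$. There is also an absolute $C_2\ge1$, independent of $C_0$, such that

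$$\|\nabla^2E_j\|\le\frac{C_2\sqrt n\,a_j}{\tau_{j-1}},\qquad\|\nabla^3E_j\|\le\frac{C_2\sqrt n\,a_j}{\tau_{j-1}^2}.\tag{25}$$

Fix $C_0=4C_1C_2$. By (4) and (7), for every $j\ge1$,

$$\frac{\sqrt n\,a_j}{\tau_{j-1}}=\frac{\omega(a_jq(a_j))}{C_0\mu}\le\frac{\omega(\tau_{j-1})}{C_0\mu}.\tag{26}$$

Every modulus satisfies $\omega(\tau)\min\{1,t/\tau\}\le\omega(t)$. Thus, for $\|y-y'\|=t>0$,

$$\|\nabla^2E_j(y)-\nabla^2E_j(y')\|\le\frac{2C_2}{C_0\mu}\,\omega(\tau_{j-1})\min\{1,t/\tau_{j-1}\}\le\frac{\omega(t)}{2C_1\mu}.$$

The term $E_j$ depends only on blocks $j-1$ and $j$, so terms of equal parity have Hessians on disjoint blocks. Summing over $j$ therefore costs only a factor of two. Multiplying by $C_1\mu$ proves Assumption 2.

By (26), $\lambda_j=1+a_{j+1}/\tau_j\le1+\sup\omega/(C_0\mu)$. Together with (25) and the parity argument, this gives $\|\nabla^2f_i\|\le C_1\mu+\frac34\sup\omega$.

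**(c)** The function $\bar F$ has the same decomposition, with $\sqrt n$ replaced by $1$ and $e=z_j/\tau_j$. Its non-quadratic part thus has Hessian norm at most $2C_2\max_j1/(C_0q(a_j))$. If $\omega(u_\Delta)\le\mu\sqrt n$, then $q(a_j)\ge q(u_\Delta)\ge1$. Hence $\nabla^2\bar F\succeq\frac12\mathrm I$ and $\nabla^2F\succeq\mu\mathrm I$. □

## B.2 PROOF OF LEMMA 2

Treat the output as one more query. Divide the queries into consecutive stages of $\lceil n/2\rceil$ queries, so that there are at most $J_\varepsilon$ stages.

Let $f_i^{(j)}$ be $f_i$ with $\Gamma_l$ replaced by $0$ for all $l>j$. It depends on the centers only through $z_1,\dots,z_{j-1}$ and $P_iz_j$. It equals $f_i$ in a neighborhood of every point satisfying

$$\|y_l-z_l\|>\tau_l/4\quad\text{for all }j\le l\le J.\tag{27}$$

Consider a simulated run in which queries of stage $j$ are answered from $f_i^{(j)}$. Fix a query of stage $j$. Condition on the seed, on $z_1,\dots,z_{j-1}$, and on the groups $P_iz_j$ requested earlier in this stage. This determines the query point $y$. Fewer than $n/2$ groups have been requested. So, for each $l\ge j$, a set of $D'>D/2$ coordinates of $z_l$ still has independent uniform signs.

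At each such coordinate, independently and with probability at least $1/2$, the entries of $y_l$ and $z_l$ have a nonpositive product. The coordinate then contributes at least $\tau_l^2/D$ to $\|y_l-z_l\|^2$. If $\|y_l-z_l\|\le\tau_l/4$, this occurs at no more than $D/16\le D'/8$ coordinates. By Hoeffding's inequality, the probability of that is at most

$$\exp\big(-2D'(3/8)^2\big)\le e^{-D/8}.$$

There are at most $nJ$ queries and $J$ blocks. By the choice of $D$, with probability at least $3/4$ every simulated query satisfies (27) for its stage. On this event, induction over the queries shows that the real and simulated runs coincide. The output belongs to a stage $j\le J_\varepsilon$, so the claim follows. □

## B.3 PROOF OF THEOREMS 2 AND 3

The upper bounds follow from Theorem 1 with $\eta_0=1/\mu$ and $\gamma_0=\sqrt{2\mu\Delta}$.

For the lower bounds, consider an algorithm with fewer than $J_\varepsilon\lceil n/2\rceil$ queries. By averaging, the conclusion of Lemma 2 holds with probability at least $3/4$ for some fixed centers. Since $a_l\tau_l\ge(a_l^2-a_{l+1}^2)/2$, Lemma 1(a) shows that the output then satisfies

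$$F(y)-F_*\ge\frac{C_1\mu}{64}\sum_{l=J_\varepsilon}^Ja_l\tau_l\ge\frac{C_1\mu}{128}\big(a_{J_\varepsilon}^2-a_{J+1}^2\big)\ge\frac{3C_1}{512}\,\mu u_\varepsilon^2>\varepsilon.$$

By Lemma 1, the instance belongs to the class of Theorem 3. Under the hypothesis of Theorem 2, it belongs to that class as well. It remains to prove that $N=O(J_\varepsilon)$.

Put $w=C_0q(a_{j+1})$, so that $a_j/a_{j+1}=1+w$. By Lemma 3, $C_0q(a_j)\ge w/\sqrt{1+w}$. Hence

$$C_0\log(1+q(a_j))\ge\log\left(1+\frac w{\sqrt{1+w}}\right)\ge\frac12\log(1+w).$$

By (13), $\mathcal I(a_{j+1},a_j)\le2C_0$. Since $a_{J_\varepsilon+1}<u_\varepsilon$, this gives $\mathcal I(u_\varepsilon,a_1)\le2C_0J_\varepsilon$.

For the remaining interval, Lemma 3 gives

$$\mathcal I(a_1,u_\Delta)\le\frac{\log C_1}{\log(1+q(u_\Delta))},\qquad\mathcal I(a_1/2,a_1)\ge\frac{\log2}{\sqrt{2C_1}\,\log(1+q(u_\Delta))}.$$

As $u_\varepsilon\le a_1/2$, it follows that $\mathcal I(a_1,u_\Delta)=O(\mathcal I(u_\varepsilon,a_1))$. Together with $J_\varepsilon\ge1$, this proves $N=O(J_\varepsilon)$. □

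## B.4 PROOF OF COROLLARIES 1 AND 2

For $\omega(t)=\rho t$, equation (4) gives $q(u)=(\mu\sqrt n/(\rho u))^{1/2}$. Write $q_\delta=q(u_\delta)=(\delta_*/(2\delta))^{1/4}$. A change of variables yields

$$N=1+2\int_{q_\Delta}^{q_\varepsilon}\frac{dq}{q\log(1+q)}.$$

The integrand is $\Theta\big(q^{-2}+1/((2+q)\log(2+q))\big)$, and $q_\varepsilon\ge2q_\Delta$. Hence

$$N=\Theta\left(1+\frac1{q_\Delta}+\log\frac{\log(2+q_\varepsilon)}{\log(2+q_\Delta)}\right).$$

Replacing $\log(2+q)$ by $\log(2+2q^4)$ changes the last term by at most an additive constant. This proves (11).

For the upper bound in (12), apply Theorem 3 with $\omega\equiv2L$, for which $q\equiv\sqrt n/(2\kappa)$.

For the lower bound, use the hard instance with $\omega\equiv L/2$, for which $q\equiv2\sqrt n/\kappa$. Lemma 1(b) gives $\|\nabla^2f_i\|\le C_1\mu+L/2\le L$. Both values of $q$ give (12).

For the subclass with Lipschitz Hessians, use $\omega(t)=\min\{L/2,\rho t\}$. Then $q(u)=2\sqrt n/\kappa$ whenever $u\ge L^2/(4\rho\mu\sqrt n)$. If $\varepsilon\ge L^4/(n\mu\rho^2)$, this covers all $u\ge u_\varepsilon$, so $N$ is unchanged. □
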